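# The Resolution Limit of Localized ReLU Critics: A Sharp $m^{-1/6}$ Width Floor for Decentralized Actor–Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized actor–critic methods give each agent in a network a critic that reads only a finite-hop window. When this critic is a deep ReLU network of width $m$, trained by projected temporal-difference (TD) learning in a Frobenius ball of radius $B$, existing guarantees contain a width error of order $m^{-1/12}$. We show that, at fixed depth, the worst-case order of this error is $B^{4/3}m^{-1/6}$. The upper bound is added to the usual sampling and tangent-approximation terms and needs no linearization hypothesis. For $\sqrt{\log m}\lesssim B\lesssim m^{1/8}$, we construct networked MDPs that attain it, including trees of degree three with logarithmic reward radius. On these instances localization is exact, the tangent-approximation error is negligible, and gradient domination holds. Nevertheless, every network in the ball has error $\Omega(B^{4/3}m^{-1/6})$ for most agents, and with a large TD budget the actor drifts toward the worst policy. The obstruction is a large window in which only one action varies. If a window has $\Omega(\log m)$ agents who randomize at a constant average rate, the width error falls to $O(B^2m^{-1/2+\eta})$ for every $\eta>0$.

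## 1 Introduction

In networked control problems such as wireless access and traffic management, the joint state is too large for any agent to evaluate. Localized reinforcement learning lets each agent estimate its value from a graph neighborhood and aggregate nearby estimates into a policy gradient (Qu et al., 2020; Lin et al., 2021).

Anonymous (2026), henceforth LNAC, equips this method with deep ReLU critics. Its guarantee has a floor that further TD updates do not reduce. The floor contains the square root of the network's linearization error, which LNAC leaves as a hypothesis. Inserting the rate quoted there gives $m^{-1/12}$, as in earlier analyses of deep ReLU critics (Table 1). This paper asks how much of that floor is real.

**Table 1: Width terms in root-mean-square critic error.** Logarithms and the dependence on radius and depth are omitted. Assumptions differ across rows (Appendix A.1).

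| Work | Network | Projection | Width term | Matching lower bound |
|---|---|---|---|---|
| Cai et al. (2019) | two-layer ReLU | Frobenius | $m^{-1/8}$ | × |
| Cayci et al. (2023) | two-layer ReLU | per neuron | $m^{-1/2}$ | × |
| Tian et al. (2023) | deep, smooth | Frobenius | $m^{-1/4}$ | × |
| Xu & Gu (2020); Gaur et al. (2024); LNAC | deep ReLU | Frobenius | $m^{-1/12}$ | × |
| **This work, any window** | deep ReLU | Frobenius | $m^{-1/6}$ | ✓ |
| **This work, exploring window** | deep ReLU | Frobenius | $m^{-1/2+\eta}$ | × |

The answer comes from the way LNAC encodes a window. It concatenates one-hot blocks and normalizes, so changing one action in a window of $n$ agents moves the input by $\phi=n^{-1/2}$. The tangent model can respond by order $B\sqrt\phi$. The network itself can respond by only $O(\phi B^{2/3}m^{1/6})$ once $\phi$ is small. An agent with a large window can therefore miss a benefit that its tangent model would report, while an agent with a small window reports its cost correctly.

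Our contributions, all at fixed depth, are as follows.

- **An upper bound without linearization hypotheses.** The unchanged critic of LNAC has width error $O(B^{4/3}m^{-1/6})$ (Theorem 4.1).
- **A matching lower bound for the critic and the policy.** For $\sqrt{\log m}\lesssim B\lesssim m^{1/8}$, this order is attained by the critic error and by the policy gap (Theorem 4.2). At $B\asymp m^{1/8}$ the gap is constant.
- **A better exponent under exploration.** Constant-rate randomization in a window of at least logarithmic size improves the width term to $B^2m^{-1/2+\eta}$ (Theorem 4.3).

## 2 Problem Formulation and Preliminaries

This section recalls the model, the algorithm and the guarantee of LNAC.

### 2.1 Networked MDP and the critic target

There are $N$ agents on a connected graph, and $\mathcal N_i^\kappa$ is the $\kappa$-hop neighborhood of agent $i$. Local states and actions are finite, and transitions have one-hop dependence. The reward $r_i\in[-1,1]$ depends on the $r_R$-hop neighborhood. Given the state, agents act independently under a $b$-localized policy $\pi_\theta$ with scores $\psi_i$.

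The objective $J(\theta)$ is the $\gamma$-discounted return of the mean reward, and $J^\star$ is its maximum over the parameter domain. The action-value of $r_i$ is $Q_i^\theta$.

Fix $\kappa\ge\max\{r_R,b\}$, an agent $i$ and a policy. Draw a global state–action pair from the discounted occupancy, together with its true successor. Let $X,X^+$ be unit-norm injective encodings of their restrictions to $\mathcal N_i^\kappa$, and let $\nu$ be the law of $X$. Write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm and $Pf(x)=\mathbb E[f(X^+)\mid X=x]$.

The critic target $Q=Q^\theta_{i,\kappa}$ solves $Q=r_i+\gamma PQ$ and satisfies $|Q|\le(1-\gamma)^{-1}$. The discounted occupancy dominates $\gamma$ times the law of its successor, so Jensen's inequality gives (LNAC, Lemma E.1)

$$\|\gamma Pf\|_\nu^2\le\gamma\|f\|_\nu^2. \tag{1}$$

The *one-hot encoding* uses one state block and one action block per agent, divided by $\sqrt{2|\mathcal N_i^\kappa|}$.

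### 2.2 Neural critic and actor update

The critic is

$$z^0=Hx,\qquad z^h=m^{-1/2}\,\mathrm{ReLU}(W^{(h)}z^{h-1})\quad(1\le h\le D),\qquad f_W(x)=m^{-1/2}v^\top z^D .$$

The entries of $H$ and of the initial weights $W_0$ are independent $N(0,2)$ variables, and those of $v$ are independent $N(0,1)$ variables. Only $W$ is trained, within

$$\mathcal B=\{W:\|W^{(h)}-W_0^{(h)}\|_{\rm F}\le B\text{ for all }h\}.$$

Gradients use $\mathrm{ReLU}'(0)=0$. Our results also cover the *centered critic*, which outputs $f_W-f_{W_0}$.

In each round, every agent draws a fresh initialization and takes $K$ steps on independent tuples, with $\beta=\beta_0K^{-1/2}$:

$$W_{k+1}=\Pi_{\mathcal B}\Big[W_k-\beta\big(f_{W_k}(X_k)-r_{i,k}-\gamma f_{W_k}(X_k^+)\big)\nabla f_{W_k}(X_k)\Big].$$

Its output $\overline Q_i$ is the network at $K^{-1}\sum_{k<K}W_k$, clipped to $\pm(1-\gamma)^{-1}$. The actor then draws $M$ on-policy samples independently of the critics. It takes a projected ascent step of size $\alpha$ along

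$$h_i=\frac1{MN(1-\gamma)}\sum_{\ell=1}^M\psi_i(S_\ell,A_\ell)\sum_{j\in\mathcal N_i^\kappa}\overline Q_j(X_{j,\ell}). \tag{2}$$

Let $L_W(x;W')=f_W(x)+\langle\nabla f_W(x),W'-W\rangle$. The *tangent class* is $\{L_{W_0}(\cdot;W):W\in\mathcal B\}$. Define

$$\varepsilon_{\rm app}^2=\mathbb E\min_{W\in\mathcal B}\|L_{W_0}(\cdot;W)-Q\|_\nu^2,\qquad \varepsilon_{\rm TD}^2=\mathbb E\|\overline Q_i-Q\|_\nu^2 .$$

LNAC's policy guarantee (its Theorem 4.5) assumes spatial decay and three *policy conditions*:

1. The scores satisfy $\|\psi_i\|\le L_{\psi,i}$. Write $L_\psi^2=\sum_iL_{\psi,i}^2$.
2. $J$ is $L_J$-smooth, and $\alpha\le1/L_J$.
3. $\sqrt\mu\,(J^\star-J(\theta))$ is at most the norm of the projected gradient mapping $\alpha^{-1}(\Pi(\theta+\alpha\nabla J)-\theta)$, plus a residual.

It bounds the expected gap at a uniformly random iterate by terms that do not involve the critic, plus

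$$\sqrt{10/\mu}\;\frac{L_\psi\max_i|\mathcal N_i^\kappa|}{N(1-\gamma)}\;\sup_{i,\theta}\varepsilon_{\rm TD}. \tag{3}$$

**Conventions.** Throughout, $1\le B\le\sqrt m$ and $m$ is sufficiently large. Constants $c,C>0$ depend only on $D$ and $\beta_0$ unless stated otherwise. We set

$$\tau=(B^2/m)^{1/3},\qquad \epsilon_m=B^{4/3}m^{-1/6}.$$

Thus $\epsilon_m=B\sqrt\tau=\tau^2\sqrt m$ and $B/\tau=\sqrt{m\tau}$.

## 3 The Resolution of a Finite-Hop Critic

We first compare the tangent class and the network on two nearby inputs, and then place this comparison inside a networked MDP.

### 3.1 Two nearby inputs

Fix unit vectors $x,x'$ and let $\phi=\|x-x'\|$.

**Proposition 3.1** (Tangent resolution)**.** *Let $m^{-1/2}\le\phi\le c$ and $B\ge C\sqrt{\log m}$. The condition on $B$ is unnecessary for the centered critic. There is a constant $c_1>0$ such that, with probability at least $1-m^{-10}$, the tangent class attains at $(x,x')$ every pair of values $(t,t')$ with*

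$$|t|\le c_1B,\qquad |t'-t|\le c_1B\sqrt\phi .$$

**Proposition 3.2** (Network resolution)**.** *Let $\phi\le c\tau$. There is a constant $C_1$ such that, with probability at least $1-m^{-10}$,*

$$\sup_{W\in\mathcal B}|f_W(x')-f_W(x)|\le C_1(\phi/\tau)\,\epsilon_m .$$

*The same holds for the centered critic.*

The proofs are in Appendix D.1. At $\phi=\lambda\tau$, the two responses have orders $\sqrt\lambda\,\epsilon_m$ and $\lambda\epsilon_m$. A small constant $\lambda$ separates them.

### 3.2 The hard instance

Let $n=2^k$ and $\zeta=2^{1-a}$, where $a\ge 2$ is a fixed integer and $k$ is large.

**Lemma 3.3** (Unequal windows)**.** *There is a graph with a radius $\kappa$, an agent $o$ within $\kappa$ hops of everyone, and disjoint agent sets $\mathcal V_+,\mathcal V_-$ such that:*

- *$|\mathcal V_+|=n$, $|\mathcal V_-|=\zeta n/4$ and $N\le(1+\zeta)n$;*
- *windows in $\mathcal V_+$ have at least $n$ agents, and windows in $\mathcal V_-$ have at most $n^{2/3}$;*
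- *every window has at least $k$ agents.*

*The graph can be a tree of maximum degree three with $\kappa=2k$. Alternatively, one can take $\kappa=1$ with unbounded degree.*

The proof is in Appendix D.2. On this graph, let every state space be a singleton. Agent $o$ chooses $a_o\in\{0,1\}$ with $\Pr(a_o=1)=\sigma(\theta)$, where $\sigma$ is the logistic function and $\theta\in[-1,1]$. Every other agent has one action. Set $r_R=\kappa$, use the one-hot encoding, and let

$$r_j=\delta_ja_o,\qquad \delta_j=\begin{cases}\delta,&j\in\mathcal V_+,\\-2\delta/\zeta,&j\in\mathcal V_-,\\0,&\text{otherwise.}\end{cases} \tag{4}$$

Action $1$ brings a total benefit $n\delta$ at a total cost $n\delta/2$. We will choose $n$ and $\delta$ so that the critics register the cost and miss most of the benefit.

## 4 Finite-Width Analysis

We now state the upper bound, the matching lower bound, and the improvement under exploration.

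### 4.1 Critic accuracy

**Theorem 4.1** (Width error of projected neural TD)**.** *For every networked MDP as in Section 2, every agent, policy and $K\ge1$, and either version of the critic,*

$$\varepsilon_{\rm TD}\le\frac{\varepsilon_{\rm app}+CBK^{-1/4}+CB^{4/3}m^{-1/6}}{\sqrt{1-\gamma}}. \tag{5}$$

The proof is in Appendix C. The constants do not depend on the window size or the input dimension. Substituting (5) into (3) improves the width term of LNAC's policy guarantee from $m^{-1/12}$ to $m^{-1/6}$.

### 4.2 The floor is attained

**Theorem 4.2** (Matching lower bound)**.** *Here the constants also depend on $\gamma$. Suppose $C\sqrt{\log m}\le B\le cm^{1/8}$, or $1\le B\le cm^{1/8}$ for the centered critic. On either graph of Lemma 3.3, the parameters of (4) can be chosen so that $N\asymp(m/B^2)^{2/3}$, the rewards lie in $[-1,1]$, and the following hold.*

*(i) For all agents and policies, $Q^\theta_{j,\kappa}=Q_j^\theta$ and $\varepsilon_{\rm app}\le1/m$. The policy conditions hold with $L_\psi\le2$, $L_J=1$, $\mu=1/9$ and no residual.*

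*(ii) For each agent in $\mathcal V_+$ and each policy, with probability at least $1-m^{-10}$, every network in $\mathcal B$ is at $L_2(\nu)$ distance at least $c\epsilon_m$ from the target. This holds with or without clipping.*

*(iii) Run the algorithm from $\theta_0=0$ with any $K\ge m^{2/3}$, $M\ge1$ and $0<\alpha\le1$. Then*

$$\mathbb E[J^\star-J(\theta_t)]\ge c\epsilon_m\quad\text{for every }t,\qquad \limsup_{t\to\infty}\mathbb E(\theta_t+1)^2\le C\alpha\epsilon_m,$$

*and $\theta=-1$ is the unique worst policy.*

The proof is in Appendix D.3. The coefficient of $\varepsilon_{\rm TD}$ in (3) is bounded on this instance, so the upper and lower bounds agree in both $B$ and $m$. In the stated range of radii, the worst-case width needed for a floor of order $\epsilon$ is therefore $\Theta(B^8\epsilon^{-6})$. Part (ii) applies to any training method that stays in $\mathcal B$.

### 4.3 Exploring windows

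**Theorem 4.3** (Exploration improves the exponent)**.** *Suppose that, for some $c_0>0$,*

$$\nu\{x:\|x-x_0\|<c_0\}\le m^{-5}\quad\text{for every }x_0\text{ in the support of }\nu. \tag{6}$$

*Then, for every $\eta>0$, (5) holds with its width term replaced by $C'B^2m^{-1/2+\eta}$, where $C'=C'(D,c_0,\eta)$.*

*For the one-hot encoding of a window of $n$ agents, (6) holds with $c_0=\sqrt{p_0/2}$ provided that $n\ge40p_0^{-1}\log m$ and, in every state $s$,*

$$\frac1n\sum_{j\in\mathcal N_i^\kappa}\Big(1-\max_{a_j}\pi_{\theta_j}(a_j\mid s)\Big)\ge p_0 .$$

The proof is in Appendix E. A weight perturbation can concentrate on the neurons that are near their kinks at one input. It cannot do so at many well-separated inputs at once.

## 5 Conclusion

At fixed depth, the worst-case width floor of localized ReLU actor–critic has order $B^{4/3}m^{-1/6}$ for $\sqrt{\log m}\lesssim B\lesssim m^{1/8}$. The square root in earlier bounds can be removed. The remaining error is real and can reverse the policy gradient, because normalizing a large window shrinks the effect of each action. Enough independent exploration within the window prevents this worst case.

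## A Related Work and Limitations

### A.1 Related work

**1) Neural TD.** Cai et al. (2019) treat two-layer networks under a regularity condition on the data. Xu & Gu (2020) and Gaur et al. (2024) treat deep ReLU networks, and Tian et al. (2023) treat smooth activations. Cayci et al. (2023) reach width $\widetilde O(\epsilon^{-2})$ for two-layer networks with per-neuron projection, and $\widetilde O(\epsilon^{-6})$ with early stopping. Their algorithms differ from the one studied here and their targets have a uniformly bounded representing map, so Theorem 4.2 does not conflict with them. We know of no earlier matching lower bound for the width term of Frobenius-projected ReLU TD.

**2) Linearization.** The $m^{-1/6}$ upper bound on linearization error is known up to logarithms (Allen-Zhu et al., 2019; Cao & Gu, 2019). Lemma B.3 supplies a logarithm-free version for LNAC's parameterization. Comparing with the linearization at the current iterate comes from supervised learning (Cao & Gu, 2019; Ji & Telgarsky, 2020). Appendix C combines it with a contraction argument in the style of Tsitsiklis & Van Roy (1997).

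Bietti & Mairal (2019) identified the square-root modulus of ReLU tangent features, which underlies Proposition 3.1. Boix-Adserà & Littwin (2023) give tight linearization conditions for smooth models along gradient flow. Proposition 3.2 concerns all weights in the ball. Appendix E borrows a conditional-variance argument from Berman (1973) and a block decomposition from Candès et al. (2006).

### A.2 Limitations

Our constants may grow rapidly with depth. The hard instance depends on $(m,B)$ and has a growing window, so it does not establish a floor for one fixed MDP as $m\to\infty$. We do not claim that Theorem 4.3 is optimal.

Neither upper bound reduces $\varepsilon_{\rm app}$. For the uncentered critic, this term includes cancelling the random initial function, which can be expensive in high dimension (Chen et al., 2024). This is why we also cover the centered critic.

## B Network Geometry

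Below, *w.h.p.* means with probability at least $1-m^{-p}$ for any fixed $p$, with constants depending on $p$. This permits union bounds over polynomially many events. For $F\subseteq[m]$, the vector $w_F$ is $w$ with all other coordinates set to zero. Unmarked norms are Euclidean for vectors and parameter tuples, and spectral for matrices.

### B.1 Notation and crude bounds

Fix a unit input $x$ and put $\mathsf W_h=W_0^{(h)}/\sqrt m$. At initialization, write

$$g^h=\mathsf W_hz^{h-1},\qquad \Sigma^h=\mathrm{diag}(\mathbf 1\{g^h>0\}),\qquad z^h=\Sigma^hg^h .$$

Tildes denote the same quantities at $W=W_0+U\in\mathcal B$. Define $v^D=v$ and $v^{h-1}=\mathsf W_h^\top\Sigma^hv^h$. If $w^h=\Sigma^h(\mathsf W_hw^{h-1}+s^h)+e^h$ for every $h$, then telescoping gives

$$\langle v,w^D\rangle=\langle v^0,w^0\rangle+\sum_{h=1}^D\langle v^h,e^h+\Sigma^hs^h\rangle. \tag{7}$$

For $W'=W_0+U'\in\mathcal B$, let hats denote first-order expansions at $W$ evaluated at $W'$. Let bars denote expansions at $W_0$ evaluated at $W'$. All layer-zero vectors equal $Hx$, and

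$$\hat g^h=\mathsf W_h\hat z^{h-1}+\frac{U^{(h)}(\hat z^{h-1}-\tilde z^{h-1})+U'^{(h)}\tilde z^{h-1}}{\sqrt m},\qquad \hat z^h=\tilde\Sigma^h\hat g^h,$$

$$\bar g^h=\mathsf W_h\bar z^{h-1}+\frac{U'^{(h)}z^{h-1}}{\sqrt m},\qquad \bar z^h=\Sigma^h\bar g^h .$$

Our central quantity is

$$\mathcal R(x;W,W')=L_W(x;W')-L_{W_0}(x;W')=m^{-1/2}\langle v,\hat z^D-\bar z^D\rangle .$$

Centering changes neither $\mathcal R$ nor the gradients.

Let $\Gamma=2+\max_h\|\mathsf W_h\|+(\|Hx\|+\|v\|)/\sqrt m$. Each fixed moment of $\Gamma$ is bounded uniformly in $m$ and $x$. Induction over layers, using $B\le\sqrt m$, gives the following bounds uniformly over $\mathcal B$:

$$\begin{gathered}\|\tilde z^h\|\le\Gamma^C\sqrt m,\qquad \|\nabla f_W\|\le\Gamma^C,\qquad |f_W-f_{W_0}|+|\mathcal R|\le B\Gamma^C,\\ \|\tilde g^h-g^h\|+\|\hat g^h-g^h\|+\|\bar g^h-g^h\|\le B\Gamma^C .\end{gathered} \tag{8}$$

### B.2 Typical initializations

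**Lemma B.1.** *Suppose $g\in\mathbb R^m$ satisfies*

$$\#\{j:|g_j|\le t\}\le Cmt\quad\text{for all }t\ge m^{-1/2}. \tag{9}$$

*Let $w$ be a centered Gaussian vector with covariance at most $I$. With probability at least $1-e^{-m\tau/2}$, every $F\subseteq[m]$ satisfies $\|w_F\|\le C\sqrt{m\tau}+\|g_F\|/\tau$.*

*Proof.* The function $\Psi(w)=\max_F(\|w_F\|-\|g_F\|/\tau)$ is convex and 1-Lipschitz. A standard Gaussian vector $\xi$ is distributed as $w$ plus an independent centered vector. Hence $\mathbb E\Psi(w)\le\mathbb E\Psi(\xi)$.

With $S=\{j:|g_j|\le\tau|\xi_j|\}$, we have $\Psi(\xi)\le\|\xi_S\|$. By (9) and $\tau\ge m^{-1/3}$,

$$\mathbb E\|\xi_S\|^2\le Cm\tau\,\mathbb E[\xi_1^2\max\{1,|\xi_1|\}]\le Cm\tau .$$

Gaussian concentration completes the proof. □

**Lemma B.2.** *For a fixed unit input, the following hold w.h.p. First, $\max_h\|\mathsf W_h\|\le3$, $\Gamma\le10$ and $m\le\|z^h\|^2\le4m$ for $0\le h\le D$. Second, for $h\ge1$, the vector $g^h$ satisfies (9), and*

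$$\|v^h\|_\infty\le C\sqrt{\log m},\qquad \|v^h_F\|\le C\big(\sqrt{m\tau}+\|g^h_F\|/\tau\big)\quad\text{for all }F. \tag{10}$$

*Proof.* The bounds on $\mathsf W_h$, $Hx$ and $v$ are standard Gaussian norm bounds, and $\|z^0\|^2$ concentrates at $2m$.

Given the lower layers, the coordinates of $g^h$ are independent $N(0,2\|z^{h-1}\|^2/m)$ variables. Thus $\|z^h\|^2$ concentrates at $\|z^{h-1}\|^2$ by Bernstein's inequality. Also $\Pr(|g^h_j|\le t)\le t$, so Chernoff's bound at dyadic values of $t$ gives (9).

Finally, given $H$ and $W_0$, the vector $v^h$ is centered Gaussian with covariance at most $9^DI$. A union bound and Lemma B.1 give (10). □

We call an input *typical* when these conclusions hold.

### B.3 The linearization gap

Set $\varrho^h=\hat g^h-\bar g^h$ and $e^h=(\tilde\Sigma^h-\Sigma^h)\hat g^h$. Subtracting the recursions gives

$$\varrho^h=\mathsf W_h(\hat z^{h-1}-\bar z^{h-1})+s^h,\qquad \hat z^h-\bar z^h=\Sigma^h\varrho^h+e^h, \tag{11}$$

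where

$$s^h=m^{-1/2}\big[U^{(h)}(\hat z^{h-1}-\tilde z^{h-1})+U'^{(h)}(\tilde z^{h-1}-z^{h-1})\big].$$

At a typical input, (8) gives $\|s^h\|\le CB^2/\sqrt m$, and $\|v^h\|\le C\sqrt m$. Therefore (7) yields

$$|\mathcal R|\le\frac1{\sqrt m}\sum_h|\langle v^h,e^h\rangle|+\frac{CB^2}{\sqrt m}. \tag{12}$$

The vector $e^h$ is supported on the set $F$ of changed gates. There $|g^h_j|\le|\tilde g^h_j-g^h_j|$, so

$$\|g^h_F\|\le CB,\qquad \|e^h\|\le\|g_F^h\|+\|\hat g^h-g^h\|\le CB. \tag{13}$$

Define $\mathcal L_\omega=\sup_{W,W'\in\mathcal B}\|\mathcal R(\cdot;W,W')\|_\nu$, where $\omega$ denotes the initialization, and $\mathcal L=(\mathbb E\mathcal L_\omega^2)^{1/2}$.

**Lemma B.3.** *For every law $\nu$ on unit vectors, $\mathcal L\le C\epsilon_m$.*

*Proof.* At a typical input, (10) and (13) give $|\langle v^h,e^h\rangle|\le CB\sqrt{m\tau}$. Since $B^2/\sqrt m\le\epsilon_m$, (12) gives $\sup_{W,W'}|\mathcal R|\le C\epsilon_m$.

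On the exceptional event, use (8) and Cauchy–Schwarz. This shows $\mathbb E\sup_{W,W'}\mathcal R(x;W,W')^2\le C\epsilon_m^2$ for every $x$. Integrate over $\nu$. □

## C Proof of the Upper Bound

**Lemma C.1.** *We have $\sqrt{1-\gamma}\,\varepsilon_{\rm TD}\le\varepsilon_{\rm app}+CBK^{-1/4}+3\mathcal L$.*

*Proof.* Condition on $\omega$. Let $W^\star\in\mathcal B$ give the best tangent approximation of $Q$, with error $e_\omega$. Put

$$w_k=f_{W_k}-Q,\qquad a_k=L_{W_k}(\cdot;W^\star)-Q,\qquad \mathsf T=I-\gamma P .$$

Then $\|a_k\|_\nu\le e_\omega+\mathcal L_\omega$ and $\langle\nabla f_{W_k},W_k-W^\star\rangle=w_k-a_k$.

Let $G_k$ be the TD semi-gradient. The $k$-th tuple is independent of $W_k$, and the mean TD residual given $X_k$ is $\mathsf Tw_k(X_k)$. Hence

$$\begin{aligned}2\,\mathbb E[\langle G_k,W_k-W^\star\rangle\mid\omega,W_k]&=2\langle\mathsf Tw_k,w_k-a_k\rangle_\nu\\&=\|w_k\|_\nu^2-\|\gamma Pw_k\|_\nu^2+\|\mathsf Tw_k-a_k\|_\nu^2-\|a_k\|_\nu^2\\&\ge(1-\gamma)\|w_k\|_\nu^2-\|a_k\|_\nu^2,\end{aligned}$$

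where the last step uses (1).

Given $H$ and $W_0$, the initial output $f_{W_0}(x)$ is $N(0,\|z^D\|^2/m)$, so it has bounded moments. With (8), this gives $\mathbb E\|G_k\|^2\le CB^2$. Nonexpansiveness of the projection gives

$$\|W_{k+1}-W^\star\|^2\le\|W_k-W^\star\|^2-2\beta\langle G_k,W_k-W^\star\rangle+\beta^2\|G_k\|^2 .$$

Take full expectations and telescope:

$$\frac{1-\gamma}K\sum_{k<K}\mathbb E\|w_k\|_\nu^2\le(\varepsilon_{\rm app}+\mathcal L)^2+\frac{DB^2}{\beta K}+C\beta B^2 .$$

Finally, $f_W=L_{W_0}(\cdot;W)+\mathcal R(\cdot;W,W)$, and the first term is affine in $W$. The network at the averaged weights is therefore within $2\mathcal L_\omega$ of $K^{-1}\sum_kf_{W_k}$. Clipping cannot increase the error. Jensen's and Minkowski's inequalities finish the proof. □

Lemmas B.3 and C.1 prove Theorem 4.1.

## D Proofs for the Lower Bound

### D.1 Resolution on two inputs

W.h.p., both inputs are typical and $\|H(x'-x)\|\le2\phi\sqrt m$. Let $\Delta$ denote the value at $x'$ minus the value at $x$. Then $\|\Delta\tilde z^h\|\le C\phi\sqrt m$ throughout $\mathcal B$.

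Write $y_h=z^h(x)/\sqrt m$ and $y_h'=z^h(x')/\sqrt m$. Decompose $y_h'=a_hy_h+y_h^\perp$ orthogonally, and let $\vartheta_h=\|y_h^\perp\|$. We have $|a_h-1|+\vartheta_h\le C\phi$. Given the lower layers,

$$g^h(x')=a_{h-1}g^h(x)+\sqrt2\,\vartheta_{h-1}\xi, \tag{14}$$

where $\xi$ is standard Gaussian and independent of $g^h(x)$. The coordinates of $g^h(x)$ have variance in $[2,8]$.

*Proof of Proposition 3.1.* We first show that $\vartheta_h\ge c\phi$ at every layer. This holds at $h=0$ because $H/\sqrt{2m}$ is w.h.p. a near-isometry on the span of $x,x'$.

For $h\ge1$, each of the sets

$$S_\pm=\{j:g_j^h(x)\ge1,\ \pm\xi_j\in[1,2]\}$$

has at least $cm$ elements w.h.p. For small $\phi$, both preactivations are positive on these sets. For any real $u$, on these sets,

$$z_j^h(x')-uz_j^h(x)=(a_{h-1}-u)g_j^h(x)+\sqrt2\,\vartheta_{h-1}\xi_j .$$

This has magnitude at least $\vartheta_{h-1}$ throughout $S_+$ if $u\le a_{h-1}$, and throughout $S_-$ otherwise. Thus $\vartheta_h\ge c\vartheta_{h-1}$.

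At the last layer, let $S=\{j:g^D_j(x)\le0<g_j^D(x')\}$. By (14), $S$ contains every $j$ with $-\vartheta_{D-1}/2\le g^D_j(x)\le0$ and $\xi_j\ge1$. This event has probability at least $c\phi$. Since $m\phi\ge\sqrt m$ and $v$ is independent of these sets, w.h.p. $\|v_S\|^2\ge cm\phi$ and $\|v_{S_+}\|^2\ge cm$.

Consider the last-layer perturbations

$$U_1=\frac{\sqrt m\,v_{S_+}y_{D-1}^\top}{\|v_{S_+}\|^2\|y_{D-1}\|^2},\qquad U_2=\frac{\sqrt m\,v_S\,y_{D-1}'^{\top}}{\|v_S\|^2\|y'_{D-1}\|^2}.$$

They change the tangent values at $(x,x')$ by $(1,a_{D-1})$ and $(0,1)$, respectively. Their Frobenius norms are at most $C$ and $C/\sqrt\phi$.

W.h.p., $|f_{W_0}(x)|\le C\sqrt{\log m}$ and $|\Delta f_{W_0}|\le C\phi\sqrt{\log m}$. The values $(t,t')$ are attained by $u_1U_1+u_2U_2$, where

$$u_1=t-f_{W_0}(x),\qquad u_2=(t'-t)-\Delta f_{W_0}+(1-a_{D-1})u_1 .$$

This perturbation has norm at most $C(c_1B+\sqrt{\log m})$, which is at most $B$ for suitable constants. For the centered critic the $f_{W_0}$ terms are absent. □

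*Proof of Proposition 3.2.* Unmarked $g^h,\Sigma^h,v^h$ refer to the input $x$. Put $d^h=\Delta g^h$ and $\tilde d^h=\Delta\tilde g^h$. By (14) and Lemma B.1, w.h.p.

$$\|d_F^h\|\le C\phi\big(\sqrt{m\tau}+\|g_F^h\|/\tau\big)\quad\text{for all }F. \tag{15}$$

Fix $W\in\mathcal B$. Let $F$ contain the layer-$h$ neurons whose four gates, at inputs $x,x'$ and weights $W_0,W$, are not all equal. On $F$,

$$|g_j^h|\le|d_j^h|+|\tilde g_j^h(x)-g_j^h(x)|+|\tilde g_j^h(x')-g_j^h(x')| .$$

Hence $\|g_F^h\|\le\|d_F^h\|+CB$. Insert (15), use $\tau\sqrt{m\tau}=B$, and absorb the $\|g_F^h\|$ term using $\phi\le c\tau$. With (10), we obtain

$$\|g_F^h\|\le CB,\qquad \|d_F^h\|\le C\phi\sqrt{m\tau},\qquad \|v_F^h\|\le C\sqrt{m\tau}. \tag{16}$$

Now write

$$\tilde d^h=\mathsf W_h\Delta\tilde z^{h-1}+s^h,\qquad \Delta\tilde z^h=\Sigma^h\tilde d^h+e^h .$$

Here $s^h=U^{(h)}\Delta\tilde z^{h-1}/\sqrt m$ has norm at most $CB\phi\le C\phi\sqrt{m\tau}$. The vector $e^h$ is supported on $F$ and satisfies $|e_j^h|\le|\tilde d_j^h|$.

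Off $F$, the vectors $\Delta\tilde z^h-\Delta z^h$ and $\Sigma^h(\tilde d^h-d^h)$ agree. On $F$, the entries of the former are at most $|\tilde d^h_j|+|d^h_j|$ in magnitude. Therefore

$$\|\tilde d^h-d^h\|\le3\|\Delta\tilde z^{h-1}-\Delta z^{h-1}\|+\|s^h\|,\qquad \|\Delta\tilde z^h-\Delta z^h\|\le\|\tilde d^h-d^h\|+2\|d_F^h\| .$$

Starting from $\Delta\tilde z^0=\Delta z^0$, induction and (16) give $\|\tilde d^h-d^h\|\le C\phi\sqrt{m\tau}$. Thus $\|e^h\|\le C\phi\sqrt{m\tau}$.

Apply (7) to $\Delta\tilde z^h$. Its first term, $\langle v^0,\Delta z^0\rangle$, does not depend on $W$. It is conditionally Gaussian and is at most $C\phi\sqrt{m\log m}$ in magnitude w.h.p. Consequently,

$$|\Delta f_W|\le C\phi\big(\sqrt{\log m}+\tau\sqrt m+B\big)\le C\phi\,\tau\sqrt m=C(\phi/\tau)\epsilon_m .$$

For the centered critic, apply this at both $W$ and $W_0$. □

### D.2 The graphs

*Proof of Lemma 3.3.* For the tree, attach two trees to $o$ by their roots.

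- The first is a complete binary tree with $k$ levels. Together with $o$ it forms $\mathcal V_+$, which has $n$ agents and diameter at most $2k$.
- The second is a complete binary tree with $k-a$ levels and every edge subdivided once. It has fewer than $\zeta n$ nodes. Its $\zeta n/4$ leaves form $\mathcal V_-$ and lie at distance $2k-2a-1$ from $o$.

Take $\kappa=2k$. An agent in $\mathcal V_-$ sees at most $2^{2a+1}$ agents of $\mathcal V_+$. Any node it sees in its own tree lies at most $\min\{2u,2k-2u\}\le k$ edges below one of its original ancestors, where that ancestor is $2u$ edges above it. Each ancestor accounts for at most $8\cdot2^{k/2}$ such nodes. The window therefore has at most $8k2^{k/2}+2^{2a+1}\le n^{2/3}$ agents for large $k$. By connectedness, every window has more than $2k$ agents.

For $\kappa=1$, let $\mathcal V_+$ be a clique containing $o$. Divide $\mathcal V_-$ into cliques of size $2^{\lfloor k/2\rfloor}$, and join all its members to $o$. □

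### D.3 Proof of Theorem 4.2

*Step 1: parameters.* Fix $\lambda>0$ small enough for Proposition 3.2 to apply at $\phi\le\lambda\tau$, and such that $C_1\lambda\le c_1\sqrt\lambda/16$. Choose a power of two $n\in[(\lambda\tau)^{-2},2(\lambda\tau)^{-2})$ and set $\delta=c_1B(2n)^{-1/4}$. Then

$$\tfrac12c_1\sqrt\lambda\,\epsilon_m\le\delta\le c_1\sqrt\lambda\,\epsilon_m .$$

For $K\ge m^{2/3}$ and $\varepsilon_{\rm app}\le1/m$, Theorem 4.1 gives $\varepsilon_{\rm TD}\le C_2\epsilon_m$, with $C_2$ independent of the graph. Fix $\zeta$ so that $4C_2\zeta\epsilon_m\le\delta/10$.

Finally, choose the constant in $B\le cm^{1/8}$ small enough that the rewards lie in $[-1,1]$ and $\epsilon_m$ is as small as required below. Note that $n\to\infty$ as $m\to\infty$.

*Step 2: part (i).* With $p=\sigma(\theta)$,

$$Q_j^\theta=\delta_j\Big(a_o+\frac{\gamma p}{1-\gamma}\Big).$$

Every window contains $o$, so this is also the local Bellman fixed point. In particular, spatial decay holds with zero oscillation at all radii of at least $r_R$.

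Agent $j$ has two possible inputs, at distance $\phi_j=|\mathcal N_j^\kappa|^{-1/2}$. For large $m$, Lemma 3.3 gives $m^{-1/2}\le\phi_j\le c$. It also gives $|\delta_j|\le c_1B\sqrt{\phi_j}$. On $\mathcal V_+$ this follows from $N\le2n$, and on $\mathcal V_-$ from $2\delta/\zeta\le c_1Bn^{-1/6}$. Moreover, $|Q_j^\theta|\le c_1B$.

By Proposition 3.1, the target lies in the tangent class except with probability $m^{-10}$. On the exceptional event, use $W=W_0$ and Cauchy–Schwarz. This gives $\varepsilon_{\rm app}^2\le Cm^{-5}$.

The objective is $J(\theta)=\bar\delta\sigma(\theta)$, where $\bar\delta=n\delta/(2N(1-\gamma))\asymp\epsilon_m$. We may assume $\bar\delta\le1$, so $L_J=1$ is valid. Only $o$ has a nonzero score, and it is bounded by one. Since $1/6\le\sigma'\le1/4$ on $[-1,1]$,

$$\frac{\bar\delta(1-\theta)}6\le J^\star-J(\theta)\le\frac{\bar\delta(1-\theta)}4. \tag{17}$$

For $\alpha\le1$, the projected gradient mapping is

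$$\min\{J'(\theta),(1-\theta)/\alpha\}\ge\min\{\bar\delta/6,\,1-\theta\}\ge(J^\star-J(\theta))/3 .$$

*Step 3: part (ii).* For $j\in\mathcal V_+$ we have $\phi_j\le\lambda\tau$. By Proposition 3.2, except with probability $m^{-10}$, every network in $\mathcal B$ distinguishes the two actions by at most $C_1\lambda\epsilon_m\le\delta/8$. Clipping preserves this bound.

The target distinguishes them by $\delta$. The two pointwise errors therefore satisfy $|e_1-e_0|\ge7\delta/8$, and

$$pe_1^2+(1-p)e_0^2\ge p(1-p)(e_1-e_0)^2\ge c\epsilon_m^2 .$$

*Step 4: the actor direction.* Condition on the history before round $t$. Let $D_j=\mathbb E[\overline Q_j(1)-\overline Q_j(0)]$, with critics indexed by $a_o$. By (2), agent $o$'s direction $h_t$ satisfies

$$\mathbb Eh_t=\frac{p(1-p)}{N(1-\gamma)}\sum_jD_j .$$

For $j\in\mathcal V_+$, Step 3 and clipping give $D_j\le\delta/7$. Both actions have probability at least $1/4$, so Theorem 4.1 gives $|D_j-\delta_j|\le4C_2\epsilon_m$ for every other agent. There are at most $\zeta n$ such agents. Hence

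$$\sum_jD_j\le n\delta\Big(\frac17-\frac12+\frac1{10}\Big)\le-\frac{n\delta}4,\qquad\text{so}\qquad \mathbb Eh_t\le-c\epsilon_m .$$

Every target has magnitude $O(\epsilon_m)$, and every critic has root-mean-square error $O(\epsilon_m)$ at both inputs. Thus $\mathbb Eh_t^2\le C\epsilon_m^2$ for every $M$.

*Step 5: part (iii).* Let $u_t=\mathbb E(\theta_t+1)^2$, now unconditionally. Projection is nonexpansive, and $(\theta+1)^2\le2(\theta+1)$ on $[-1,1]$. Step 4 therefore gives

$$u_{t+1}\le(1-c\alpha\epsilon_m)u_t+C\alpha^2\epsilon_m^2 .$$

For small $\epsilon_m$, this yields $u_t\le1$ for all $t$ and $\limsup_tu_t\le C\alpha\epsilon_m$. The first bound implies $\mathbb E\theta_t\le0$. By (17), the expected gap is at least $\bar\delta/6$. □

## E Proof of the Exploration Bound

By Lemma C.1, it suffices to show $\mathcal L\le CB^2m^{-1/2+\eta}$. Constants may now depend on $c_0$, $\eta$ and an integer $q$ chosen at the end.

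We use two published inequalities.

**(a)** For independent positive semidefinite $d\times d$ random matrices $Y_j$ (Tropp, 2016),

$$\mathbb E\Big\|\sum_jY_j\Big\|\le2\Big\|\sum_j\mathbb EY_j\Big\|+C\log(2d)\,\mathbb E\max_j\|Y_j\| .$$

**(b)** Let $Z=\sup_U\sum_jF_j(U)$, where the $F_j$ are independent random continuous functions from a compact set to $[0,t]$. Then $\Pr(Z\ge2\mathbb EZ+3tu)\le e^{-u}$. This follows from the self-bounding inequality applied to $Z/t$ (Boucheron et al., 2013, Theorem 6.12).

### E.1 Reduction to separated inputs

Draw $x_1,\dots,x_{m^2}$ independently from $\nu$ and independently of the initialization. Then

$$\mathcal L^2\le\mathbb E\sup_{W,W'}\frac1{m^2}\sum_l\mathcal R(x_l;W,W')^2. \tag{18}$$

By (6), these inputs are pairwise $c_0$-separated except with probability $1/m$. By (8), that exception contributes $O(B^2/m)$ to (18). Fix a separated collection from now on.

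W.h.p., all its inputs are typical and their features $z^h(x_l)/\sqrt m$ are pairwise $c$-separated at every layer. At layer zero, separation follows from chi-square concentration. At later layers, use $g=g_+-(-g)_+$ and symmetry to get

$$\mathbb E(g_+-g'_+)^2\ge\tfrac14\mathbb E(g-g')^2$$

for centered jointly Gaussian $g,g'$. Then apply Bernstein's inequality.

At a given input and layer, define

$$\Lambda(w)=\sum_j|w_j|\,\mathbf 1\{|g_j^h|\le|w_j|\}.$$

Let $\ell^h(U)$ be the first-order change in $g^h$ under the perturbation $U$, so that $\bar g^h=g^h+\ell^h(U')$.

### E.2 The first-order perturbation

**Lemma E.1.** *Fix $h$. W.h.p., for every $U$ with layerwise Frobenius norms at most $2B$, all but $2\sqrt m$ of the inputs satisfy $\Lambda(\ell^h(U))\le CB^2m^{1/q}\log^2m$.*

*Proof.* Condition on the layers below $h$, on the event that they satisfy the norm and separation bounds above. Put $y_l=z^{h-1}(x_l)/\sqrt m$, and let $w_j\sim N(0,2I)$ be the independent rows of $W_0^{(h)}$. At input $x_l$, the preactivation and its first-order change are

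$$g_{jl}=\langle w_j,y_l\rangle,\qquad \ell_{jl}(U)=\frac{\langle w_j,\mathsf M_lU\rangle}{\sqrt m}+\langle U_j^{(h)},y_l\rangle=:\langle\Phi_{jl},U\rangle .$$

Here $U_j^{(h)}$ is the $j$-th row, and $\mathsf M_lU=\Sigma^{h-1}\ell^{h-1}(U)$, with $\mathsf M_l=0$ if $h=1$. The linear map $\mathsf M_l$ is fixed by the conditioning and has norm at most $C$. Thus $\|\Phi_{jl}\|^2\le C(1+\|w_j\|^2/m)$.

Fix a dyadic $t\in[m^{-1/2},1]$ and a set $I$ of $1/t$ inputs.

*Step 1: a neuron is near its kink at few inputs.* Let $N_j=\#\{l\in I:|g_{jl}|\le t\}$. The $y_l$ are separated and have norm at most $2$. By volume packing, at most $C$ of them lie within distance $c/4$ of any subspace of dimension less than $2q$.

Condition on fewer than $2q$ of the variables $g_{jl}$. Apart from at most $C$ indices, every $g_{jl}$ still has standard deviation at least $c/4$. It then lies in $[-t,t]$ with conditional probability at most $Ct$. Expanding $N_j^{2q}$ and summing one index at a time gives

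$$\mathbb EN_j^{2q}\le(C+Ct|I|)^{2q}\le C .$$

*Step 2: expectation.* Let $Y_j=\sum_{l\in I}\mathbf 1\{|g_{jl}|\le t\}\Phi_{jl}\Phi_{jl}^\top$. These are independent matrices of dimension $Dm^2$. Step 1 and Cauchy–Schwarz give $\mathbb E\|Y_j\|^q\le C$, so $\mathbb E\max_j\|Y_j\|\le Cm^{1/q}$.

For a fixed vector $u$, we have $\mathbb E[\langle w_j,u\rangle^2\mid g_{jl}]\le3\|u\|^2$ whenever $|g_{jl}|\le1$. Also $\Pr(|g_{jl}|\le t)\le t$. Hence

$$\sum_j\langle U,\mathbb EY_j\,U\rangle\le Ct|I|\,\|U\|^2=C\|U\|^2 .$$

By (a), the variable

$$Z_{t,I}=\sup_U\sum_j\sum_{l\in I}\mathbf 1\{|g_{jl}|\le t\}\min\{\ell_{jl}(U)^2,t^2\}$$

has expectation at most $CB^2m^{1/q}\log m$.

*Step 3: all sets at once.* Each neuron contributes at most $|I|t^2=t$ to $Z_{t,I}$. Apply (b) with $u=Ct^{-1}\log m$. There are at most $m^{2/t}$ choices of $I$. So w.h.p., for all $t$ and $I$,

$$Z_{t,I}\le Z_*:=CB^2m^{1/q}\log m .$$

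Consequently, for each $U$ and $t$, fewer than $1/t$ inputs violate

$$\sum_j\mathbf 1\{|g_{jl}|\le t\}\min\{\ell_{jl}(U)^2,t^2\}\le tZ_*. \tag{19}$$

Over all dyadic $t$, this excludes at most $2\sqrt m$ inputs.

At any remaining input, split $\Lambda(\ell^h(U))$ by the size of the coordinates.

- Those with $t/2<|\ell_j|\le t$ contribute at most $2Z_*$, by (19).
- Those with $|\ell_j|\le2m^{-1/2}$ contribute at most $C$, by (9).
- Those with $|\ell_j|>1$ contribute at most $\|\ell^h(U)\|^2\le CB^2$.

There are $O(\log m)$ dyadic scales, which proves the lemma. □

### E.3 The higher-order perturbation

Let $k=\lceil B^2\rceil$, and let $\|w\|_{(k)}$ be the Euclidean norm of the $k$ largest coordinates of $w$. These coordinates contribute at most $\sqrt k\|w\|_{(k)}$ to $\Lambda(w)$. All others have magnitude at most $\|w\|_{(k)}/\sqrt k$. By (9), for any $\lambda\ge1$,

$$\|w\|_{(k)}\le\lambda B^2/\sqrt m\quad\Longrightarrow\quad\Lambda(w)\le C\lambda^2B^2. \tag{20}$$

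Unrolling (11) expresses $\varrho^h$ as $\sum_{h'<h}\mathsf J_{h,h'}e^{h'}$ plus a vector of norm at most $CB^2/\sqrt m$, where

$$\mathsf J_{h,h'}=\mathsf W_h\Sigma^{h-1}\cdots\Sigma^{h'+1}\mathsf W_{h'+1}.$$

Given the layers below $h$, the form $u^\top\mathsf J_{h,h'}u'$ is centered Gaussian with variance at most $C/m$ for fixed unit vectors $u,u'$. A net argument and a union bound over supports show that, w.h.p., all $k\times k$ submatrices have norm at most $C\sqrt{k\log m/m}$. This holds simultaneously for all inputs and layers.

Split a vector $e$ into blocks of $k$ coordinates in decreasing order of magnitude. The block norms sum to at most $\|e\|+\|e\|_1/\sqrt k$. With (13), this gives

$$\|\varrho^h\|_{(k)}\le C\sqrt{\frac{\log m}m}\Big(B^2+\max_{h'<h}\|e^{h'}\|_1\Big). \tag{21}$$

### E.4 Completing the proof

Fix $W,W'\in\mathcal B$. Discard the $O(\sqrt m)$ inputs that Lemma E.1 excludes for $2U$ or $2U'$ at some layer. We have

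$$\tilde g^h=g^h+\ell^h(U)+\varrho^h(W,W),\qquad \hat g^h=g^h+\ell^h(U')+\varrho^h(W,W').$$

At a changed gate $j$, let $\mu_j$ be the largest magnitude of these four perturbations. Then $|g_j^h|\le2\mu_j$ and $|e_j^h|\le4\mu_j$. Therefore

$$\|e^h\|_1\le2\Big[\Lambda(2\ell^h(U))+\Lambda(2\ell^h(U'))+\Lambda(2\varrho^h(W,W))+\Lambda(2\varrho^h(W,W'))\Big].$$

The same argument applies with $W'$ replaced by $W$.

Suppose that $\|e^{h'}\|_1\le\lambda_{h-1}B^2$ for all $h'<h$ and for both pairs $(W,W)$ and $(W,W')$, where $\lambda_0=1$. Lemma E.1, (20) and (21) extend the bound to layer $h$ with

$$\lambda_h=Cm^{1/q}(\log^2m)\,\lambda_{h-1}^2 .$$

Thus $\lambda_D\le(Cm^{1/q}\log^2m)^{2^D}$. Choose $q>2^D/\eta$. By (10) and (12), every retained input satisfies

$$|\mathcal R|\le C\lambda_DB^2\sqrt{\log m/m}\le CB^2m^{-1/2+\eta}.$$

By (8), the discarded inputs and the exceptional initializations contribute $O(B^2/m)$ to (18). Hence $\mathcal L\le CB^2m^{-1/2+\eta}$.

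It remains to verify (6) for an exploring window. Fix $x_0$ and condition on the global state. The number of actions that differ from those encoded by $x_0$ is a sum of independent Bernoulli variables with mean at least $p_0n$. It falls below $p_0n/2$ with probability at most $e^{-p_0n/8}\le m^{-5}$. Each differing action contributes $1/n$ to $\|X-x_0\|^2$. This proves Theorem 4.3. □
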